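\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\z}{{\bf z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fH}{f_{\mathcal{H}}}
\newcommand{\Hess}{{\bf H}}
\newcommand{\hH}{\widehat{\bf H}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Moment Thresholds for Adaptive Learning\\ of Density Ratios in RKHS}
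\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel estimators of a density ratio converge at a rate determined by a regularity index $r$ and a capacity index $\alpha$.
Zellinger, Kindermann and Pereverzyev proposed a balancing principle for reaching this rate when $r$ is unknown, and asked whether cross-validation and aggregation can do the same.
For kernel least-squares importance fitting, we show that the answer depends on the number $p$ of finite moments of the density ratio.
If $p<\alpha$, no estimator with values in the RKHS adapts, and the exact price is the replacement of the sample size $N$ by $N/\log\log N$.
If $p\geq\alpha$, the balancing principle adapts at no cost.
Cross-validation adapts if and only if $p\geq\alpha(2\alpha+1)/(\alpha+1)$.
Below this threshold it loses a power of $N$, and so does least-squares aggregation.
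All lower bounds come from one example with the arc-cosine kernel on the circle.
\end{abstract}

\section{Introduction}

\subsection{Problem}

Consider probability measures $P\ll Q$ on a compact set $\X\subset\mathbb{R}^d$, with density ratio $\beta=\diff P/\diff Q$.
We observe $N$ points, each drawn from $P$ or from $Q$ and labeled by its origin.
Kernel unconstrained least-squares importance fitting (KuLSIF, \citealp{kanamori2012}) approximates $\beta$ in a reproducing kernel Hilbert space (RKHS) $\cH$.
It minimizes an empirical version of
\begin{align*}
    B(f)+\lambda\norm{f}^2,\qquad B(f):=\tfrac12\norm{\beta-f}_{L^2(Q)}^2 .
\end{align*}
Let $\fH$ be a best approximation of $\beta$ in $\cH$.
Under a source condition of order $r\in(0,\frac12]$ and a capacity condition of index $\alpha$, \citet{zellinger2023} bound the error $B(f)-B(\fH)$ of this method, and of others in its class, by
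\begin{align}
    \label{eq:rate}
    O\big(N^{-\gamma(r)}\big),\qquad \gamma(r):=\frac{(2r+1)\alpha}{(2r+1)\alpha+1}.
\end{align}
The required $\lambda$ depends on $r$.
Their main theorem removes this dependence by a Lepskii type balancing principle, and it leads to two questions.

First, the theorem bounds the number of candidate values for $\lambda$ by an absolute constant, and its proof places the best $\lambda$ inside the grid.
A geometric grid that contains the best $\lambda$ for every $r$ needs of order $\log N$ points.
\emph{Can one estimator achieve Eq.~\eqref{eq:rate} for all $r$ as $N\to\infty$?}

Second, KuLSIF is usually tuned by cross-validation.
\emph{Do cross-validation and aggregation achieve Eq.~\eqref{eq:rate}?}
This is posed as an open problem in \citet[Remark~3]{zellinger2023}.

\subsection{Results}

Both answers depend on a quantity that does not appear in Eq.~\eqref{eq:rate}, namely an exponent $p$ with $\beta\in L^p(Q)$.
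Let $\alpha>1$ and
\begin{align*}
    p_{\mathrm{CV}}:=\frac{\alpha(2\alpha+1)}{\alpha+1}\in(\alpha,2\alpha).
\end{align*}
For unknown $r$ there are three regimes (Corollary~\ref{cor:thresholds}).
\begin{center}
\begin{tabular}{l|ccc}
 & $1\leq p<\alpha$ & $\alpha\leq p<p_{\mathrm{CV}}$ & $p\geq p_{\mathrm{CV}}$\\ \hline
 Balancing principle & $(\log\log N/N)^{\gamma(r)}$, optimal & $N^{-\gamma(r)}$ & $N^{-\gamma(r)}$\\
 Cross-validation & loses a power of $N$ & loses a power of $N$ & $N^{-\gamma(r)}$
\end{tabular}
\end{center}

Our first result (Theorem~\ref{thm:loglog}) is a lower bound for all estimators with values in $\cH$.
For $p<\alpha$, each of them pays the factor $(\log\log N)^{\gamma(r)}$ at almost every $r$, and violates Eq.~\eqref{eq:rate} on some fixed pair $(P,Q)$.

Our second result (Theorem~\ref{thm:cv_lower}) answers the open problem negatively.
It covers hold-out, $V$-fold and leave-one-out cross-validation, and least-squares aggregation.
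On a fixed pair with constant $\fH$, these methods are as inaccurate as the smallest $\lambda$ in the grid.

Our third result (Theorems~\ref{thm:balancing} and~\ref{thm:cv_upper}) shows that both lower bounds are sharp.
It includes a balancing principle that needs no knowledge of the regularity, the capacity or the moments.

For instance, let $\alpha=p=2$ and $r=\frac12$.
The balancing principle then converges with exponent $\frac45$.
The worst-case exponent of cross-validation is $\frac23$ on the shortest grid that covers all $r$, and at most $\frac12$ on a grid that reaches $1/N$.

\subsection{Related Work}

The closest work is \citet{zellinger2023}, whose setting and assumptions we adopt and which builds on \citet{marteau2019}.
\citet{gruber2024} extend Eq.~\eqref{eq:rate} to $r>\frac12$ with an a priori choice of $\lambda$.
\citet{gruber2026} report an aggregation algorithm with optimal convergence at unknown regularity.
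For the KuLSIF loss, Theorem~\ref{thm:loglog} shows that an asymptotic guarantee of this kind needs more than source and capacity conditions.
Theorem~\ref{thm:cv_lower} concerns plain least-squares weights, in the spirit of \citet{gizewski2022}, and makes no claim about other weights.
\citet{liu2026} also impose moment conditions on $\beta$, but with a different goal: they estimate an unbounded ratio through a relative density ratio.

In kernel regression with bounded responses, hold-out adapts to $r$ \citep{caponnetto2010}.
The bounds for balancing principles there carry powers of $\log\log N$ \citep{mucke2018,blanchard2019}.
Our results reverse this ranking for density ratios, and identify when the iterated logarithm is necessary.
Theorem~\ref{thm:balancing} uses the comparison argument of \citet{lepskii1991}.
The use of $\lambda$-dependent norms and of an empirical threshold follows \citet{blanchard2019}.

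The mechanism behind our example is known from severely ill-posed inverse problems, where a few coordinates dominate the variance.
There, adaptation costs a logarithm in expectation \citep{tsybakov2000}.
Unbiased risk estimation is known to work under power-law ill-posedness \citep{cavalier2002} and to become unstable as the ill-posedness grows \citep{cavalier2006}.
Deriving an iterated logarithm from $\log N$ competing scales is an idea from adaptive testing \citep{spokoiny1996}; see \citet{carmon2024} for a related bound in stochastic optimization.
We show that the tails of $\beta$ create this situation in density ratio estimation, although the error is an excess risk and $k$ is bounded.
To our knowledge, this observation and the two thresholds are new.

\section{Notation and Auxiliaries}

\subsection{Learning in RKHS with the KuLSIF Loss}

Let $\cH$ have a continuous kernel $k$ with $k(x,x)\leq1$, and write $k_x:=k(x,\cdot)$.
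The sample $\z$ consists of $N$ independent copies of $z=(x,y)$, where $y$ is uniform on $\{-1,1\}$, $x\sim P$ given $y=1$, and $x\sim Q$ given $y=-1$.
The loss is
\begin{align*}
    \ell_{(x,1)}(f):=-f(x),\qquad \ell_{(x,-1)}(f):=\tfrac12f(x)^2 .
\end{align*}
The risk $\mathcal{R}(f):=\E\ell_z(f)$ has the constant Hessian $\Hess=\frac12\int k_x\otimes k_x\diff Q(x)$.
With $\Hess_\lambda:=\Hess+\lambda I$, we write
\begin{align*}
    |f|_\lambda:=\norm{\Hess_\lambda^{1/2}f}\quad(\lambda\geq0),\qquad
    |f|_{\lambda,*}:=\norm{\Hess_\lambda^{-1/2}f}\quad(\lambda>0).
\end{align*}

\begin{assumption}[source condition]
\label{ass:source}
The risk has a minimizer over $\cH$ of the form $\fH=\Hess^rv$, where $r\in(0,\frac12]$ and $\norm{v}\leq L$ for some $L>0$.
\end{assumption}

Let $\Sigma_\lambda$ be the covariance operator of the centered vector $\Hess_\lambda^{-1/2}\nabla\ell_z(\fH)$.

\begin{assumption}[capacity condition]
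\label{ass:capacity}
For some $\alpha>1$ and $Q_0>0$, it holds that $\mathrm{df}_\lambda:=\Tr\Sigma_\lambda\leq Q_0\lambda^{-1/\alpha}$ for all $\lambda\in(0,1]$.
\end{assumption}

\begin{assumption}[moment condition]
\label{ass:moment}
It holds that $\beta\in L^p(Q)$ for some $p\in[1,\infty)$.
\end{assumption}

The first two assumptions are those of \citet{zellinger2023}, whose conditions on the loss hold for KuLSIF.
The third is void for $p=1$.
The error of $f\in\cH$ is
\begin{align*}
    \Err(f):=2\big(\mathcal{R}(f)-\mathcal{R}(\fH)\big)=|f-\fH|_0^2 .
\end{align*}
It equals $B(f)-B(\fH)$ whenever $B$ is finite, in particular for $p\geq2$.
All estimators below take values in $\cH$.
A method is called \emph{$(\alpha,p)$-adaptive} if its error is $O_\Prob(N^{-\gamma(r)})$ for every kernel, every $r$ and every fixed pair $(P,Q)$ satisfying Assumptions~\ref{ass:source}--\ref{ass:moment}.
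The method may use $k,\alpha,Q_0$ and $p$.
We write $Y_N=\Omega_\Prob(\psi_N)$ if $\psi_N/Y_N=O_\Prob(1)$, and ``with high probability'' means with probability tending to one.

For a subsample $I$, let $\hR_I$ be the empirical risk, $\hH_I$ its Hessian, and $\xi_I:=\nabla\hR_I(\fH)$.
Let $f_I^\lambda$ minimize $\hR_I(f)+\frac\lambda2\norm{f}^2$.
Then $\E|\xi_I|_{\lambda,*}^2=\mathrm{df}_\lambda/|I|$, and
\begin{align}
    \label{eq:expansion}
    \hR_I(\fH+\Delta)-\hR_I(\fH)&=\ip{\xi_I}{\Delta}+\tfrac12\ip{\Delta}{\hH_I\Delta},\\
    \label{eq:normal}
    (\hH_I+\lambda)(f_I^\lambda-\fH)&=-(\xi_I+\lambda\fH).
\end{align}

\subsection{Parameter Choice by Validation}
\label{subsec:methods}

All methods use a grid $\Lambda=\{1,\frac12,\frac14,\ldots,\lmin\}$, whose depth may depend on $N$.
Each has a training sample $T$, a validation sample $U$ and a score $S$.
We assume that $N$ is divisible by the number of parts.
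\begin{itemize}
    \item \emph{Hold-out.} The samples $T,U$ are the two halves of $\z$, and $S(\lambda):=\hR_U(f_T^\lambda)$. The output is $f_T^{\hat\lambda}$ for a minimizer $\hat\lambda$ of $S$ over $\Lambda$.
    \item \emph{$V$-fold cross-validation}, $2\leq V\leq N$. The sample is divided into equal folds $I_1,\ldots,I_V$, and $S(\lambda):=\frac1V\sum_v\hR_{I_v}(f_{\z\setminus I_v}^\lambda)$. We put $T=U=\z$, and the output is again $f_T^{\hat\lambda}$. The case $V=N$ is leave-one-out.
    \item \emph{Least-squares aggregation.} Either $T,U$ are the two halves or $T=U=\z$, and $S(\lambda):=\hR_U(f_T^\lambda)$. The output is a minimizer of $\hR_U$ over $\mathrm{span}\{f_T^\lambda:\lambda\in\Lambda\}$. If none exists, the error counts as infinite.
\end{itemize}

\subsection{Concentration in RKHS}

\begin{lemma}[\citealp{tropp2015}; \citealp{bousquet2002}]
\label{lem:concentration}
Let $a_1,\ldots,a_n$ be i.i.d.\ vectors in a separable Hilbert space with $\norm{a_i}^2\leq b$, and let $\Sigma:=\E[a_1\otimes a_1]$.
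\begin{enumerate}
    \item[(a)] If $\norm{\Sigma}\leq1$ and $0<t\leq1$, then $\Prob\big(\norm{\frac1n\sum_i a_i\otimes a_i-\Sigma}>t\big)\leq8(1+b)e^{-nt^2/(5b)}$.
    \item[(b)] If $\E a_1=0$ and $t>0$, then, with probability at least $1-e^{-t}$,
    \begin{align*}
        \Big\lVert\frac1n\sum_ia_i\Big\rVert^2\leq\frac{12\,\Tr\Sigma+6t\norm{\Sigma}}{n}+\frac{6bt^2}{n^2}.
    \end{align*}
\end{enumerate}
\end{lemma}
Part (a) is the intrinsic Bernstein inequality \citep[Theorem~7.7.1]{tropp2015} with variance bound $\frac bn(\Sigma+\Pi)$, where $\Pi$ is a rank-one projection; see \citet{minsker2017} for the passage to Hilbert spaces.
Part (b) follows from Bousquet's bound $Y\leq\E Y+\sqrt{2t(\norm{\Sigma}+2\sqrt b\,\E Y)/n}+\sqrt b\,t/(3n)$ for the norm $Y$ of the mean, together with $(\E Y)^2\leq\Tr\Sigma/n$.

Put $\lambda_N:=N^{-1}\log^4N$.
Let $|I|\geq N/2$ and $\lambda\in[\lambda_N/2,1]$.
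For large $N$, part (a) with $b=1/\lambda$ gives, with probability at least $1-N^{-2}$,
\begin{align}
    \label{eq:hessian}
    \norm{\Hess_\lambda^{-1/2}(\hH_I-\Hess)\Hess_\lambda^{-1/2}}\leq\frac{\log N}{\sqrt{N\lambda}}.
\end{align}
Assumption~\ref{ass:source} implies $|\mu\fH|_{\mu,*}\leq L\mu^{r+1/2}$.
Hence Eq.~\eqref{eq:hessian} and Eq.~\eqref{eq:normal} yield, for all $\mu\geq\lambda$,
\begin{align}
    \label{eq:basic}
    \tfrac12\Hess_\mu\preccurlyeq\hH_I+\mu\preccurlyeq\tfrac32\Hess_\mu,\qquad
    |f_I^\mu-\fH|_\mu\leq2|\xi_I|_{\mu,*}+2L\mu^{r+1/2}.
\end{align}
With high probability, these bounds hold simultaneously for all such subsamples and grid points that we use.

\section{Lower Bounds under Regularity and Capacity}

In this section, $\X$ is the unit circle and $k(x,x')=1-\frac1\pi\arccos\ip{x}{x'}$ is the arc-cosine kernel of order zero \citep{cho2009}.

\subsection{An Iterated Logarithm for Every Estimator}

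\begin{thm}
\label{thm:loglog}
Let $1\leq p<\alpha$.
There are a measure $Q$ and constants $L,Q_0,c>0$ with the following property.
Let $\mathcal{P}_r$ be the set of all $P$ such that $(P,Q)$ satisfies Assumptions~\ref{ass:source}--\ref{ass:moment}, and let $(\hat f_N)$ be any sequence of estimators, possibly depending on $Q$.
\begin{enumerate}
    \item[(a)] For Lebesgue almost every $r\in(0,\frac12]$,
    \begin{align*}
        \limsup_{N\to\infty}\ \sup_{P\in\mathcal{P}_r}\Prob\Big(\Err(\hat f_N)\geq c\Big(\frac{\log\log N}{N}\Big)^{\gamma(r)}\Big)=1.
    \end{align*}
    \item[(b)] For every sequence $\omega_N\to0$, every subinterval of $(0,\frac12]$ of positive length contains an $r$ for which a single $P\in\mathcal{P}_r$ satisfies
    \begin{align*}
        \limsup_{N\to\infty}\ \Prob\Big(\Err(\hat f_N)\geq\omega_N\Big(\frac{\log\log N}{N}\Big)^{\gamma(r)}\Big)=1.
    \end{align*}
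\end{enumerate}
\end{thm}
The exceptional set in (a) is needed, because an a priori choice of $\lambda$ achieves Eq.~\eqref{eq:rate} at one given $r$.

\begin{remark}
Theorem~\ref{thm:loglog} is compatible with \citet[Theorem~2]{zellinger2023}, which requires fewer than $e^{1296}/12$ grid points.
It shows that some bound of this kind is unavoidable, for any parameter choice rule and any form of regularization.
For $\alpha>2$ we may take $p=2$, so the obstruction also occurs when the divergence $B$ is finite.
\end{remark}

\subsection{Slow Error Rate of Cross-Validation and Aggregation}

An iterated logarithm is small at any realistic sample size.
Validation loses much more.

\begin{thm}
\label{thm:cv_lower}
Let $s>p\geq1$ and $s\geq\alpha$.
There is a pair $(P,Q)$ with $\fH\equiv1$ that satisfies Assumptions~\ref{ass:source}--\ref{ass:moment} with $r=\frac12$ and has the following property.
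If $a\in[\frac12,1)$ and $\lmin\leq N^{-a}$, then the output $\hat f$ of each method in Subsection~\ref{subsec:methods} satisfies
\begin{align*}
    \Err(\hat f)=\Omega_\Prob\big(N^{a/s-1}\big).
\end{align*}
The number of folds may depend on $N$ in any way.
\end{thm}

\begin{remark}
A grid that covers the a priori values $N^{-\alpha/((2r+1)\alpha+1)}$ for all $r>0$ reaches down to $N^{-\alpha/(\alpha+1)}$.
For $p<\alpha$, the choice $s=\alpha$ then gives the lower bound $N^{-\gamma(0)}$.
In this case validation gains nothing from the regularity of $\fH$.
\end{remark}

\begin{remark}
\label{rem:misspecified}
In both theorems $\beta$ is unbounded, so that $\beta\neq\fH$.
This is allowed by Assumptions~\ref{ass:source} and~\ref{ass:capacity}, and it is necessary by the results of the next section.
If the kernel is universal, then Assumption~\ref{ass:source} forces $\beta=\fH$, and Assumption~\ref{ass:moment} holds for every $p$.
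\end{remark}

\section{Matching Error Rates}

\subsection{Parameter Choice by Balancing}

Let $\lmin\in(\lambda_N/2,\lambda_N]$ and fix $\tau\geq1000$.
For a threshold function $\Theta$, define
\begin{align}
    \label{eq:bp}
    \lambda_{\mathrm{BP}}:=\max\Big\{\lambda\in\Lambda:\ \norm{(\hH_\z+\mu)^{1/2}(f_\z^\lambda-f_\z^\mu)}^2\leq\frac{\tau\,\Theta(\mu)}{N}\ \text{ for all }\mu\in\Lambda,\ \mu\leq\lambda\Big\}.
\end{align}
We use two thresholds,
\begin{align*}
    \Theta_1(\lambda):=Q_0\lambda^{-1/\alpha},\qquad
    \Theta_2(\lambda):=1+\Tr\widehat\Sigma_\lambda+\norm{\widehat\Sigma_\lambda}\log\log N,
\end{align*}
where $\widehat\Sigma_\lambda:=\frac1N\sum_{z\in\z}\hat a_z\otimes\hat a_z$ and $\hat a_z:=(\hH_\z+\lambda)^{-1/2}\nabla\ell_z(f_\z^\lambda)$.
Up to the constant, $\Theta_1$ gives the rule of \citet{zellinger2023}, now on a growing grid.
The threshold $\Theta_2$ depends on the data only.

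\begin{thm}
\label{thm:balancing}
Let Assumptions~\ref{ass:source}--\ref{ass:moment} hold.
There is a constant $C$, depending only on $r,\alpha,L,Q_0,\tau$, such that with high probability:
\begin{enumerate}
    \item[(a)] $\Err(f_\z^{\lambda_{\mathrm{BP}}})\leq CN^{-\gamma(r)}$ if $\Theta=\Theta_1$ and $p\geq\alpha$;
    \item[(b)] $\Err(f_\z^{\lambda_{\mathrm{BP}}})\leq CN^{-\gamma(r)}$ if $\Theta=\Theta_2$ and $p>\alpha$;
    \item[(c)] $\Err(f_\z^{\lambda_{\mathrm{BP}}})\leq C(\log\log N/N)^{\gamma(r)}$ if $\Theta=\Theta_2$ and $p$ is arbitrary.
\end{enumerate}
In (c), the probability tends to one uniformly over all pairs with given $r,\alpha,L,Q_0$.
\end{thm}
Part (c) matches Theorem~\ref{thm:loglog}, including the power of the iterated logarithm.
Part (a) shows that the condition $p<\alpha$ there cannot be weakened to $p\leq\alpha$.

\subsection{Parameter Choice by Cross-Validation}

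\begin{thm}
\label{thm:cv_upper}
Let Assumptions~\ref{ass:source}--\ref{ass:moment} hold, let $a:=\frac{\alpha}{\alpha+1}$ and $s:=\max\{p,\alpha\}$, and let $\lmin\in(N^{-a}/2,N^{-a}]$.
Then hold-out, and $V$-fold cross-validation with fixed $V$, satisfy
\begin{align*}
    \Err(f_T^{\hat\lambda})=O_\Prob\big(N^{-\gamma(r)}+N^{a/s-1}\big).
\end{align*}
\end{thm}
By Theorem~\ref{thm:cv_lower}, the exponent of the second term cannot be improved.
A shorter grid does not help either, because it fails for small $r$.
This leads to our main result.

\begin{cor}
\label{cor:thresholds}
Let $\alpha>1$ and $p\geq1$.
\begin{enumerate}
    \item[(a)] An $(\alpha,p)$-adaptive method exists if and only if $p\geq\alpha$.
    \item[(b)] Hold-out, or $V$-fold cross-validation with fixed $V$, is $(\alpha,p)$-adaptive for some sequence of grids if and only if $p\geq p_{\mathrm{CV}}$. For $p<p_{\mathrm{CV}}$, every sequence of grids and of fold numbers loses a power of $N$, along a subsequence, on some fixed pair.
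\end{enumerate}
\end{cor}

\section{The Example}
\label{sec:example}

We identify the circle with $\mathbb{R}/2\mathbb{Z}$, so that $k(x,x')=1-\mathrm{dist}(x,x')$.
A function is called \emph{odd} if $f(x+1)=-f(x)$, and $\one$ denotes the constant function.
Given $s>p\geq1$, fix an integer $\kappa\geq1$ with $(\kappa+1)p<\kappa s$.
For $j\geq0$, let
\begin{align*}
    X_j:=\{2^{-j},\,2^{-j}+1\},\qquad q_j:=q_02^{-\kappa j},\qquad \sigma_j:=2^{-(\kappa+1)j},\qquad b_j:=b_0\sigma_j^{-1/s}.
\end{align*}
The choice of $\kappa$ gives $\sum_jq_jb_j^p<\infty$, and we choose $q_0,b_0$ such that $\sum_jq_j=\sum_jq_jb_j=1$.
Let $Q$ put mass $q_j/2$ on each point of $X_j$, and let $\beta_0:=b_j$ on $X_j$.

We call $h\in\cH$ \emph{admissible} if it is odd and $h^2\leq b_0b_j/4$ on $X_j$ for all $j$.
Then $|h|\leq\beta_0/2$ on every $X_j$, and
\begin{align*}
    \diff P_h:=(\beta_0+h)\diff Q
\end{align*}
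defines a probability measure.
For $j\geq1$, let $e_j$ be the odd function whose restriction to $[0,1]$ is the piecewise linear hat with support $[2^{-j-1},2^{1-j}]$ and peak value $\sqrt{2/q_j}$ at $2^{-j}$.
It vanishes on $X_i$ for $i\neq j$.

\begin{lemma}
\label{lem:example}
The following statements hold with a constant $C$ that depends only on $s$ and $\kappa$.
\begin{enumerate}
    \item[(a)] The functions $\one,e_1,e_2,\ldots$ belong to $\cH$, and the $e_j$ are orthonormal for $|\cdot|_0$. Moreover, $\Hess\one=\frac14\one$, $\norm{\one}^2=2$, $\ip{e_j}{\one}=0$, $\norm{e_j}^2=3/(q_0\sigma_j)$, and $\ip{e_i}{e_j}=0$ for $|i-j|\geq2$.
    \item[(b)] $|\ip{e_j}{f}|\leq C|f|_0/\sigma_j$ for $f\in\cH$, and $\norm{\Hess^{-r}e_j}\leq C\sigma_j^{-r-1/2}$ for $r\in(0,\frac12]$.
    \item[(c)] For admissible $h$, the pair $(P_h,Q)$ has $\beta\in L^p(Q)$ and the risk minimizer $\fH=\one+h$. It satisfies $\mathrm{df}_\lambda\leq C\lambda^{-1/s}$ for $\lambda\in(0,1]$, and $\E\ip{e_j}{\xi_I}^2\leq Cb_j/|I|$.
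    \item[(d)] For such a pair and any subsample $I$, there is a random variable $W_I$ with $\hH_I\preccurlyeq W_I\Hess$ and $\Prob(W_I>1+u)\leq C/u$ for $u>0$. For all $\lambda>0$ and $j\geq1$,
    \begin{align}
        \label{eq:test}
        |\ip{e_j}{\xi_I+\lambda\fH}|\leq\Big(W_I+\frac{C\lambda}{\sigma_j}\Big)\,|f_I^\lambda-\fH|_0 .
    \end{align}
\end{enumerate}
\end{lemma}
Thus $e_j$ behaves like an eigenfunction of $\Hess$ with eigenvalue $\sigma_j$, and its coefficient is observed with variance of order $b_j/N$.
At $\lambda=\sigma_j$, this one direction carries a fixed share of the total variance.
The next lemma says that a signal of a few standard deviations in one of many such directions cannot be told apart from noise.

\begin{lemma}
\label{lem:scales}
Let $J$ be a finite set of positive integers, and let $h$ be admissible and zero on $X_j$ for $j\in J$.
Let $t>0$ satisfy $8t^2\leq b_0Nq_j$ for $j\in J$, and put $\epsilon_j:=t\sqrt{b_j/N}$.
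Then each $h+\epsilon_je_j$, $j\in J$, is admissible.
Let $\Prob_0$ and $\Prob_j$ be the laws of $\z$ for $P_h$ and $P_{h+\epsilon_je_j}$.
For any event $E$ and any disjoint events $E_j$,
\begin{align}
    \label{eq:scales}
    \Big|\frac1{|J|}\sum_{j\in J}\Prob_j(E)-\Prob_0(E)\Big|\leq\sqrt{\frac{e^{t^2}}{|J|}},\qquad
    \sum_{j\in J}\Prob_j(E_j)\leq\sqrt{e^{t^2}|J|}.
\end{align}
\end{lemma}
The second inequality gives Theorem~\ref{thm:loglog}.
The first gives Theorem~\ref{thm:cv_lower}: validation detects such a signal when it is present, and must therefore also report one when it is absent.

\section{Verification of Details}

The constants $c,C>0$ may change from line to line.
In Subsections~\ref{subsec:proof_example}--\ref{subsec:proof_cv_lower} they depend only on $s$ and $\kappa$.
Throughout, $N$ is taken large after all other parameters have been fixed.

\subsection{Properties of the Example}
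\label{subsec:proof_example}

\begin{proof}[Proof of Lemma~\ref{lem:example}]
(a) For every $x$ we have $k_x+k_{x+1}=\one$.
Hence $\one\in\cH$ and $\ip{\one}{f}=f(x)+f(x+1)$.
Since $Q$ and $P_0$ are invariant under $x\mapsto x+1$, it follows that
\begin{align}
    \label{eq:means}
    \int f\diff Q=\int f\diff P_0=\tfrac12\ip{\one}{f}\qquad(f\in\cH).
\end{align}
This gives $\norm{\one}^2=2$ and $\Hess\one=\frac14\one$, and shows that odd elements of $\cH$ are orthogonal to $\one$.
The odd function $o_x:=\frac12(k_x-k_{x+1})$ satisfies $o_x(x')=\frac12-|x-x'|$ for $x,x'\in[0,1]$.
Comparing values at the break points and at $0$ and $1$, we get
\begin{align}
    \label{eq:hat}
    e_j=\sqrt{2/q_j}\;2^{j-1}\big(3o_{2^{-j}}-2o_{2^{-j-1}}-o_{2^{1-j}}\big)\in\cH.
\end{align}
For odd $f$ we have $\ip{o_x}{f}=f(x)$.
The values of $\ip{e_i}{e_j}$ now follow from Eq.~\eqref{eq:hat} and $2^{-j}q_j=q_0\sigma_j$.
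Orthonormality for $|f|_0^2=\frac12\int f^2\diff Q$ is immediate from the definition of $e_j$.

(b) For $x\in X_i$ we have $f(x)^2\leq4|f|_0^2/q_i$.
Together with Eq.~\eqref{eq:hat}, this gives $|\ip{e_j}{f}|\leq C2^j|f|_0/q_j\leq C|f|_0/\sigma_j$.
By the Riesz representation theorem, $e_j$ is then in the range of $\Hess^{1/2}$, with $\norm{\Hess^{-1/2}e_j}\leq C/\sigma_j$.
The claim follows from the interpolation inequality $\norm{\Hess^{-r}e_j}\leq\norm{e_j}^{1-2r}\norm{\Hess^{-1/2}e_j}^{2r}$.

(c) By Eq.~\eqref{eq:means}, $\int f\diff P_h=\int(1+h)f\diff Q$ for all $f\in\cH$.
So the gradient of the risk vanishes at $\one+h$.
Admissibility gives $\beta\leq\frac32\beta_0\in L^p(Q)$ and $\fH^2\leq C\beta_0$.
Therefore
\begin{align*}
    \E\ip{f}{\nabla\ell_z(\fH)}^2=\frac12\int(\beta+\fH^2)f^2\diff Q\leq C\int\beta_0f^2\diff Q .
\end{align*}
This yields the bound for $\ip{e_j}{\xi_I}$, and also $\mathrm{df}_\lambda\leq C\int\beta_0(x)|k_x|_{\lambda,*}^2\diff Q(x)$.
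For $x\in X_j$, the first inequality in the proof of (b) gives $|k_x|_{\lambda,*}^2\leq4/q_j$.
There is also a point $x'\in X_0=\{0,1\}$ with $\norm{k_x-k_{x'}}^2=2\,\mathrm{dist}(x,x')\leq2^{1-j}$, so that $|k_x|_{\lambda,*}^2\leq C(1+2^{-j}/\lambda)$.
Since $s>1$,
\begin{align*}
    \mathrm{df}_\lambda\leq C+C\sum_{j\geq0}b_j\min\{1,\sigma_j/\lambda\}\leq C\lambda^{-1/s}.
\end{align*}

(d) For an atom $x$ of $Q$, let $n_x$ count the occurrences of $(x,-1)$ in $I$, and let $\nu_x:=\E n_x$.
Then $W_I:=\sup_xn_x/\nu_x$ satisfies $\hH_I\preccurlyeq W_I\Hess$.
The bound $\Prob(n_x\geq1)\leq\nu_x$ and Chebyshev's inequality give
\begin{align*}
    \Prob(W_I>1+u)\leq\sum_x\min\{\nu_x,(u^2\nu_x)^{-1}\}\leq C/u,
\end{align*}
because $\nu_x=|I|q_j/4$ for $x\in X_j$ decreases geometrically in $j$.
To obtain Eq.~\eqref{eq:test}, take the inner product of Eq.~\eqref{eq:normal} with $e_j$, and use (b) and $|\ip{e_j}{\hH_I\Delta}|\leq W_I|\Delta|_0$.
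\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
On $X_j$ we have $(\epsilon_je_j)^2=2t^2b_j/(Nq_j)\leq b_0b_j/4$, which proves admissibility.
The likelihood ratio of one observation is $1+g_j$, where $g_j(x,1):=\epsilon_je_j(x)/b_j$ and $g_j(x,-1):=0$.
Under $\Prob_0$, the $g_j$ are centered, have disjoint supports, and satisfy $\E_0g_j^2=\epsilon_j^2/b_j=t^2/N$.
So the ratios $M_j:=\diff\Prob_j/\diff\Prob_0$ satisfy $\E_0M_iM_j=1$ for $i\neq j$ and $\E_0M_j^2\leq e^{t^2}$.
Their average has variance at most $e^{t^2}/|J|$, which gives the first inequality.
The second follows from $\Prob_j(E_j)\leq\sqrt{e^{t^2}\Prob_0(E_j)}$ and $\sum_j\Prob_0(E_j)\leq1$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Lower Bound for Every Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
We use the example with $s=\alpha$.
By Lemma~\ref{lem:example}(c), all pairs $(P_h,Q)$ satisfy Assumptions~\ref{ass:capacity} and~\ref{ass:moment} with the same $Q_0$.
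Fix $\eta\in(0,1]$ and an admissible finite linear combination $h$ of the $e_j$.
Put
\begin{align*}
    t^2:=\tfrac12\log\log N,\qquad \nu(r):=\Big(\frac{t^2}{\eta^2N}\Big)^{1/(1+2r+1/\alpha)},\qquad j(r):=\max\{j:\sigma_j\geq\nu(r)\},
\end{align*}
and $J:=\{j(r):0<r\leq\frac12\}$.
For large $N$ we have $J\subset[c\log N,C\log N]$, and each value of $j(\cdot)$ is taken on an interval of length at most $C/\log N$.
Also $Nq_j\geq q_0N\sigma_j\geq q_0N^{1/(\alpha+1)}$ for $j\in J$.
So Lemma~\ref{lem:scales} applies.

For $j=j(r)$, the number $\epsilon_j^2=b_0t^2\sigma_j^{-1/\alpha}/N$ lies between two constant multiples of $\eta^2\nu(r)^{1+2r}$.
It therefore tends to zero uniformly in $r$, and Lemma~\ref{lem:example}(b) gives
\begin{align}
    \label{eq:size}
    \norm{\Hess^{-r}\epsilon_je_j}\leq C\eta,\qquad
    \epsilon_j^2\geq c\,\eta^2\Big(\frac{\log\log N}{N}\Big)^{\gamma(r)}.
\end{align}
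The events $E_j:=\{|\hat f_N-\one-h-\epsilon_je_j|_0<\epsilon_j/2\}$ are disjoint, because $|\epsilon_ie_i-\epsilon_je_j|_0\geq\max\{\epsilon_i,\epsilon_j\}$ for $i\neq j$.
By Eq.~\eqref{eq:scales},
\begin{align}
    \label{eq:average}
    \int_0^{1/2}\Prob_{j(r)}(E_{j(r)})\diff r\leq\frac{C}{\log N}\sqrt{e^{t^2}|J|}\leq C(\log N)^{-1/4}.
\end{align}

(a) Take $h=0$ and $\eta=1$.
By Eq.~\eqref{eq:size} and $\Hess\one=\frac14\one$, the alternative with index $j(r)$ belongs to $\mathcal{P}_r$ for a constant $L$.
By Fatou's lemma, the integrand in Eq.~\eqref{eq:average} has lower limit zero for almost every $r$.
Outside $E_j$, the error under $\Prob_j$ is at least $\epsilon_j^2/4$, and Eq.~\eqref{eq:size} gives the claim.

(b) Let $h_0:=0$ and $N_0:=1$, and let $D_0$ be a compact subinterval of the given interval, of positive length.
Given $h_{n-1},N_{n-1},D_{n-1}$, apply the construction above with $h=h_{n-1}$ and $\eta=2^{-n}$.
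If $N_n>N_{n-1}$ is large enough, Eq.~\eqref{eq:average} provides an index $j_n$ with $\Prob_{j_n}(E_{j_n})\leq1/n$, and a compact interval $D_n\subset D_{n-1}$ of positive length on which $j(r)=j_n$.
Write $\epsilon^{(n)}$ for the corresponding $\epsilon_{j_n}$.
For large $N_n$, the index $j_n$ also exceeds all earlier indices, and
\begin{align*}
    16\,\omega_{N_n}\Big(\frac{\log\log N_n}{N_n}\Big)^{\gamma(r)}\leq(\epsilon^{(n)})^2\quad(r\in D_n),\qquad
    \frac{4}{N_n}\leq\epsilon^{(n)}\leq\frac{2^{-n}}{N_{n-1}}.
\end{align*}
Put $h_n:=h_{n-1}+\epsilon^{(n)}e_{j_n}$.

Now choose $r\in\bigcap_nD_n$.
By Eq.~\eqref{eq:size}, $h_n$ converges in $\cH$ to some $h$ with $\norm{\Hess^{-r}h}\leq C\sum_n2^{-n}$.
The limit is admissible, so $P_h\in\mathcal{P}_r$.
We have $|h-h_n|_0\leq2^{-n}/N_n\leq\epsilon^{(n)}/4$.
The laws of one observation for $P_h$ and $P_{h_n}$ are at total variation distance $\frac14\norm{h-h_n}_{L^1(Q)}\leq|h-h_n|_0$.
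So the laws of $N_n$ observations are at distance at most $2^{-n}$.
Under $P_h$, we conclude that $|\hat f_{N_n}-\one-h|_0\geq\epsilon^{(n)}/4$ with probability at least $1-1/n-2^{-n}$.
\end{proof}

\subsection{Lower Bound for Cross-Validation and Aggregation}
\label{subsec:proof_cv_lower}

We first bound the score from both sides.

\begin{lemma}
\label{lem:score}
Let $a\in(0,1)$ and $\mu\in[N^{-a},1]$, and consider any method in Subsection~\ref{subsec:methods}.
The following bounds hold with high probability, each for some $Y\geq0$ with $\E Y\leq C\mu^{-1/s}/N$.
\begin{enumerate}
    \item[(a)] For a pair $(P_h,Q)$ with $\fH=\Hess^{1/2}v$, we have $S(\mu)\leq\hR_U(\fH)+Y+C\mu^2\norm{v}^2$.
    \item[(b)] For the pair $(P_0,Q)$, we have $\Err(f_T^\mu)\leq Y+C\mu^2$ and $\inf_{\lambda\in[\mu,1]}S(\lambda)\geq\hR_U(\one)-Y-C\mu^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the event that Eq.~\eqref{eq:basic} holds, for all parameters from $\mu/2$ upwards, for $T$, $U$ and the complements of all folds.

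(a) For $f\in\cH$, Eq.~\eqref{eq:expansion} gives
\begin{align}
    \label{eq:upper_emp}
    \hR_U(f)-\hR_U(\fH)\leq|\xi_U|_{\mu,*}^2+|f-\fH|_\mu^2 .
\end{align}
For hold-out and aggregation, take $f=f_T^\mu$ and apply Eq.~\eqref{eq:basic} with $r=\frac12$ and $L=\norm{v}$.

For $V$-fold cross-validation, we compare the score with a training error.
Let $\mu':=(1-\frac1V)\mu\in[\mu/2,\mu]$ and $\Delta:=f_\z^{\mu'}-\fH$.
For a fold $I$, the functional $\frac1V\hR_I$ has Hessian $\mathbf{A}_I:=\frac1V\hH_I$, and its gradient at $f_\z^{\mu'}$ is $G_I:=\frac1V\xi_I+\mathbf{A}_I\Delta$.
The function $f_{\z\setminus I}^\mu$ minimizes $\hR_\z-\frac1V\hR_I+\frac{\mu'}2\norm{\cdot}^2$.
This functional has gradient $-G_I$ at $f_\z^{\mu'}$ and Hessian $\mathbf{M}_I:=(1-\frac1V)(\hH_{\z\setminus I}+\mu)$.
Hence $f_{\z\setminus I}^\mu=f_\z^{\mu'}+\mathbf{M}_I^{-1}G_I$, and summing over the folds gives
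\begin{align}
    \label{eq:optimism}
    S(\mu)-\hR_\z(f_\z^{\mu'})=\sum_I\Big(\ip{G_I}{\mathbf{M}_I^{-1}G_I}+\tfrac12\ip{\mathbf{M}_I^{-1}G_I}{\mathbf{A}_I\mathbf{M}_I^{-1}G_I}\Big)\geq0 .
\end{align}
This identity holds for every sample and every $\mu>0$.
On our event, $\mathbf{M}_I\succcurlyeq\frac14\Hess_\mu$ and $\mathbf{A}_I\preccurlyeq\hH_\z\preccurlyeq\frac32\Hess_\mu$.
So the sum is at most $16\sum_I|G_I|_{\mu,*}^2$.
The two parts of $G_I$ satisfy
\begin{align*}
    \E\sum_I\big|\tfrac1V\xi_I\big|_{\mu,*}^2=\frac{\mathrm{df}_\mu}{N},\qquad
    \sum_I|\mathbf{A}_I\Delta|_{\mu,*}^2\leq\frac32\sum_I\ip{\Delta}{\mathbf{A}_I\Delta}\leq\frac94|\Delta|_\mu^2 .
\end{align*}
Since $|\Delta|_\mu^2\leq2|\Delta|_{\mu'}^2$, the claim follows from Eq.~\eqref{eq:upper_emp} with $f=f_\z^{\mu'}$ and from Eq.~\eqref{eq:basic}.

(b) Let $\zeta^2:=|\xi_T|_{\mu,*}^2+|\xi_U|_{\mu,*}^2+\mu^2$.
Eq.~\eqref{eq:basic} gives $\Err(f_T^\mu)\leq C\zeta^2$.
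It remains to show that $S(\lambda)\geq\hR_U(\one)-C\zeta^2$ for $\lambda\in[\mu,1]$.

Suppose first that $T=U=\z$.
The training error $\hR_\z(f_\z^\lambda)$ is nondecreasing in $\lambda$.
Using Eq.~\eqref{eq:optimism} in the case of cross-validation, we obtain
\begin{align*}
    S(\lambda)\geq\hR_\z(f_\z^{\mu/2})\geq\hR_\z(\one)+\ip{\xi_\z}{f_\z^{\mu/2}-\one}\geq\hR_\z(\one)-C\zeta^2 .
\end{align*}
Now let $T,U$ be the two halves, and let $\Delta:=f_T^\lambda-\one$.
The inner product of Eq.~\eqref{eq:normal} with $\one=4\Hess\one$ gives
\begin{align*}
    2\lambda=-\ip{\one}{\xi_T}-\ip{\one}{\hH_T\Delta}-4\lambda\ip{\one}{\Hess\Delta}\leq C(\zeta+|\Delta|_\mu).
\end{align*}
Together with Eq.~\eqref{eq:basic} and $\mu\leq\zeta$, this implies
\begin{align*}
    \mu\norm{\Delta}^2\leq\frac\mu\lambda|\Delta|_\lambda^2\leq C(\zeta^2+\mu\lambda)\leq C(\zeta^2+\zeta|\Delta|_\mu).
\end{align*}
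By Eq.~\eqref{eq:expansion}, we conclude that
\begin{align*}
    S(\lambda)-\hR_U(\one)\geq-\zeta|\Delta|_\mu+\tfrac14|\Delta|_\mu^2-\tfrac\mu2\norm{\Delta}^2\geq-C\zeta^2 .
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cv_lower}]
The pair is $(P_0,Q)$.
It satisfies the assumptions by Lemma~\ref{lem:example}, since $s\geq\alpha$.
Let $m$ be the largest index with $\sigma_m\geq N^{-a}$, and put $\psi:=b_m/N$, which is of order $N^{a/s-1}$.
The values $\sigma_0,\ldots,\sigma_m$ belong to $\Lambda$.
Since $a\geq\frac12$, we have $\sigma_{m-i}^2=O(1/N)=o(\psi)$ for every fixed $i$.
Since $a<1$, we have $Nq_m\to\infty$.
Fix $\delta>0$.

\emph{Step 1: validation detects a signal.}
For parameters $i,t,K$ to be chosen, apply Lemma~\ref{lem:scales} with $h=0$ and $J=\{m-i-K+1,\ldots,m-i\}$.
Under $\Prob_j$, we have $\fH=\one+\epsilon_je_j=\Hess^{1/2}v$ with $\norm{v}\leq C(1+\epsilon_j/\sigma_j)$.
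Lemma~\ref{lem:score}(a) at the grid point $\sigma_{j+i}=\sigma_i\sigma_j$ gives, with high probability,
\begin{align*}
    \min_\Lambda S\leq\hR_U(\fH)+Y+\big(C\sigma_i^2+o(1)\big)\epsilon_j^2,\qquad \E_jY\leq C\sigma_i^{-1/s}\epsilon_j^2/t^2 .
\end{align*}
On the other hand, Eq.~\eqref{eq:expansion} gives
\begin{align*}
    \hR_U(\one)=\hR_U(\fH)-\epsilon_j\ip{\xi_U}{e_j}+\tfrac12\epsilon_j^2\ip{e_j}{\hH_Ue_j}.
\end{align*}
Here $\E_j\ip{\xi_U}{e_j}^2\leq C\epsilon_j^2/t^2$.
The factor $\ip{e_j}{\hH_Ue_j}$ is a binomial count divided by its mean $|U|q_j/2\to\infty$, so it tends to one in probability.
Choose $i$ with $C\sigma_i^2\leq\frac18$, and then choose $t$ large, depending on $i$ and $\delta$ but not on $K$.
By Markov's inequality, for large $N$ and all $j\in J$,
\begin{align*}
    \Prob_j\big(\min_\Lambda S\leq\hR_U(\one)-\epsilon_j^2/4\big)\geq1-\delta .
\end{align*}

\emph{Step 2: validation reports a signal when there is none.}
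Choose $K\geq e^{t^2}/\delta^2$ and put $c_1:=t^2\sigma_{i+K}^{1/s}/4$, so that $\epsilon_j^2/4\geq c_1\psi$ for $j\in J$.
The event
\begin{align}
    \label{eq:false_alarm}
    \min_\Lambda S\leq\hR_U(\one)-c_1\psi
\end{align}
depends on the sample only.
By Step~1 and Eq.~\eqref{eq:scales}, it has $\Prob_0$-probability at least $1-2\delta$.
From now on we work under $\Prob_0$.

\emph{Step 3: large parameters cannot produce this score.}
By Lemma~\ref{lem:example}(d), there is $u\geq1$ such that $\max\{W_T,W_U\}\leq u$ with probability at least $1-\delta$.
Apply Lemma~\ref{lem:score}(b) with $\mu:=\sigma_{m-n}$ for a fixed integer $n$.
Then $\E Y\leq C\sigma_n^{1/s}\psi$ and $\mu^2=o(\psi)$.
If $n$ is large enough, then for large $N$, with probability at least $1-\delta$,
\begin{align}
    \label{eq:large_lambda}
    \inf_{\lambda\in[\mu,1]}S(\lambda)\geq\hR_U(\one)-\frac{c_1\psi}{2},\qquad \Err(f_T^\mu)\leq\frac{c_1\psi}{4u}.
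\end{align}
The events of Steps~2 and~3 hold together with probability at least $1-4\delta$, and we restrict attention to their intersection.

\emph{Step 4: cross-validation.}
Eq.~\eqref{eq:false_alarm} and Eq.~\eqref{eq:large_lambda} force $\hat\lambda<\mu=\sigma_m/\sigma_n$.
Since $\ip{e_m}{\one}=0$, Eq.~\eqref{eq:test} gives
\begin{align*}
    \Err(f_T^{\hat\lambda})\geq\frac{\ip{e_m}{\xi_T}^2}{(u+C/\sigma_n)^2}.
\end{align*}
The variable $\ip{e_m}{\xi_T}$ is the mean of the centered variables $-y\,e_m(x)$ over $(x,y)\in T$.
These have variance $b_m+1$ and are bounded by $\sqrt{2/q_m}=o(\sqrt{Nb_m})$.
By Lindeberg's central limit theorem, $\ip{e_m}{\xi_T}^2=\Omega_\Prob(\psi)$.

\emph{Step 5: aggregation.}
The output $\hat f$ minimizes the quadratic functional $\hR_U$ over a linear space that contains every $f_T^\lambda$, $\lambda\in\Lambda$.
Therefore
\begin{align*}
    \tfrac u2|f_T^\mu-\hat f|_0^2\geq\tfrac12\ip{f_T^\mu-\hat f}{\hH_U(f_T^\mu-\hat f)}=\hR_U(f_T^\mu)-\hR_U(\hat f)\geq S(\mu)-\min_\Lambda S\geq\frac{c_1\psi}{2}.
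\end{align*}
The triangle inequality and Eq.~\eqref{eq:large_lambda} give $\Err(\hat f)\geq c_1\psi/(4u)$.
Since $\delta$ was arbitrary, Steps~4 and~5 prove the theorem.
\end{proof}

\subsection{Parameter Choice by Balancing}

The moment condition enters through the largest variance in a single direction, $w(\lambda):=\norm{\Sigma_\lambda}\leq\mathrm{df}_\lambda$.

\begin{lemma}
\label{lem:hardy}
If Assumptions~\ref{ass:source} and~\ref{ass:moment} hold with $p>1$, then $\sum_{i\geq0}2^{-i}w(2^{-i})^p<\infty$.
In particular, $w(\lambda)=O(\lambda^{-1/p})$.
\end{lemma}

\begin{proof}
We have $w(\lambda)=\sup\{\frac12\int(\beta+\fH^2)f^2\diff Q:|f|_\lambda\leq1\}$ and $|\fH|\leq L$.
Each such $f$ satisfies $f^2\leq1/\lambda$ and $\frac12\int f^2\diff Q\leq1$.
Let $\beta^*$ be the decreasing rearrangement of $\beta$ with respect to $Q$.
Then
\begin{align*}
    w(\lambda)\leq L^2+\beta^*(\lambda)+\frac1\lambda\int\big(\beta-\beta^*(\lambda)\big)_+\diff Q=L^2+\frac1\lambda\int_0^\lambda\beta^*(u)\diff u .
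\end{align*}
The right-hand side is nonincreasing in $\lambda$, and it belongs to $L^p(0,1)$ by Hardy's inequality.
The series is at most twice the integral of its $p$-th power.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balancing}]
Let $\theta:=\Theta_1$ in case (a), and $\theta(\lambda):=1+\mathrm{df}_\lambda+w(\lambda)\log\log N$ in cases (b) and (c).
In all cases, $\theta$ is nonincreasing, $\theta\geq\min\{1,Q_0\}$ on $(0,1]$, and $\theta(\lambda)\leq2\theta(2\lambda)$.
Let $\bar\lambda$ be the largest grid point with $L^2\lambda^{1+2r}\leq\theta(\lambda)/N$.
It exists for large $N$ because $r>0$, and it tends to zero by Assumption~\ref{ass:capacity}.
Write $\bar\Lambda:=\{\lambda\in\Lambda:\lambda\leq\bar\lambda\}$.

\emph{Step 1: the noise.}
We claim that, with high probability, $|\xi_\z|_{\lambda,*}^2\leq19\,\theta(\lambda)/N$ for all $\lambda\in\bar\Lambda$.
Apply Lemma~\ref{lem:concentration}(b) to $a_z:=\Hess_\lambda^{-1/2}\nabla\ell_z(\fH)$, with $b=(1+L^2)/\lambda$.
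For $t\leq\log N$ and $\lambda\geq\lambda_N/2$, the last term there is $o(1/N)$.
In cases (b) and (c), take $t=2\log\log N$.
The total failure probability is then at most $|\Lambda|/\log^2N\to0$.
In case (a), take $t=\min\{\log N,\theta(\lambda)/w(\lambda)\}$.
Since $e^{-u}\leq Cu^{-\alpha}$, the total failure probability is at most
\begin{align*}
    \frac{|\Lambda|}{N}+C\sum_{i:\,2^{-i}\leq\bar\lambda}2^{-i}w(2^{-i})^\alpha .
\end{align*}
By Lemma~\ref{lem:hardy} with exponent $\alpha$, the sum is the tail of a convergent series.
This proves the claim, and Eq.~\eqref{eq:basic} yields
\begin{align}
    \label{eq:small_lambda}
    |f_\z^\lambda-\fH|_\lambda\leq11\sqrt{\theta(\lambda)/N}\qquad(\lambda\in\bar\Lambda).
\end{align}

\emph{Step 2: the empirical threshold.}
In cases (b) and (c), we show that $\Theta_2=(1+o(1))\theta$ uniformly on $\bar\Lambda$, with high probability.
For a family $g=(g_z)_{z\in\z}$ of vectors, let $\Sigma(g):=\frac1N\sum_zg_z\otimes g_z$, and define a norm $\Phi$ by $\Phi(g)^2:=\Tr\Sigma(g)+\norm{\Sigma(g)}\log\log N$.
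Then $\Theta_2=1+\Phi(\hat a)^2$.
Chebyshev's inequality, and Lemma~\ref{lem:concentration}(a) for the vectors $a_z/\sqrt{1+w(\lambda)}$, give
\begin{align*}
    |\Tr\Sigma(a)-\mathrm{df}_\lambda|\leq\frac{1+\mathrm{df}_\lambda}{\log N},\qquad
    \norm{\Sigma(a)-\Sigma_\lambda}\leq\frac{1+w(\lambda)}{\log N}.
\end{align*}
The failure probabilities are at most $C\log^2N/(N\lambda)$ and $CNe^{-c\log^2N}$, and their sums over $\Lambda$ tend to zero.
Hence $1+\Phi(a)^2=(1+o(1))\theta$.

Let $\Delta:=f_\z^\lambda-\fH$.
Replacing $\fH$ by $f_\z^\lambda$ adds $\Delta(x)\Hess_\lambda^{-1/2}k_x$ to $a_z$ if $y=-1$, and nothing otherwise.
By Eq.~\eqref{eq:small_lambda}, the squared $\Phi$-norm of this change is at most
\begin{align*}
    \frac{1+\log\log N}{\lambda}\ip{\Delta}{\hH_\z\Delta}\leq\frac{C\log\log N}{N\lambda}\,\theta(\lambda)=o(\theta(\lambda)).
\end{align*}
Finally, by Eq.~\eqref{eq:hessian}, replacing $\Hess_\lambda$ by $\hH_\z+\lambda$ changes $\Phi$ by a factor $1+o(1)$.

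\emph{Step 3: comparison.}
We may now assume $\frac34\theta\leq\Theta\leq2\theta$ on $\bar\Lambda$.
For $\mu\in\bar\Lambda$, Eq.~\eqref{eq:basic} and Eq.~\eqref{eq:small_lambda} give
\begin{align*}
    \norm{(\hH_\z+\mu)^{1/2}(f_\z^{\bar\lambda}-f_\z^\mu)}^2\leq\tfrac32\cdot22^2\,\theta(\mu)/N\leq\tau\,\Theta(\mu)/N .
\end{align*}
So $\lambda_{\mathrm{BP}}\geq\bar\lambda$.
Eq.~\eqref{eq:bp} with $\mu=\bar\lambda$ and Eq.~\eqref{eq:small_lambda} then show that $\Err(f_\z^{\lambda_{\mathrm{BP}}})\leq C\theta(\bar\lambda)/N$.
A grid point $\lambda\leq\bar\lambda$ satisfies $\theta(\bar\lambda)\leq\theta(\lambda)$.
A grid point $\lambda>\bar\lambda$ satisfies $\theta(\bar\lambda)\leq2\theta(2\bar\lambda)\leq2NL^2\lambda^{1+2r}$.
Therefore
\begin{align*}
    \Err(f_\z^{\lambda_{\mathrm{BP}}})\leq C\min_{\lambda\in\Lambda}\big\{L^2\lambda^{1+2r}+\theta(\lambda)/N\big\}.
\end{align*}
For (a) and (b), insert a grid point of order $N^{-1/(1+2r+1/\alpha)}$.
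In case (b), Lemma~\ref{lem:hardy} gives $w(\lambda)\log\log N=o(\lambda^{-1/\alpha})$ at this point.
For (c), use $\theta(\lambda)\leq C\lambda^{-1/\alpha}\log\log N$ and a grid point of order $(\log\log N/N)^{1/(1+2r+1/\alpha)}$.
All estimates used for (c) depend on the pair only through $r,\alpha,L,Q_0$.
\end{proof}

\subsection{Parameter Choice by Cross-Validation}

\begin{proof}[Proof of Theorem~\ref{thm:cv_upper}]
Constants may now depend on the pair and on $V$.
Let $\psi:=N^{-\gamma(r)}+\lmin^{-1/s}/N$, and let $\lambda^*$ be a grid point of order $N^{-1/(1+2r+1/\alpha)}$.
By Assumption~\ref{ass:capacity} if $s=\alpha$, and by Lemma~\ref{lem:hardy} otherwise,
\begin{align}
    \label{eq:weak}
    w(\lambda)\leq C\lambda^{-1/s},\qquad\text{and hence}\qquad\int f^2\diff P\leq C\lambda^{-1/s}|f|_\lambda^2\quad(f\in\cH).
\end{align}

\emph{Step 1: linearization.}
Let $I$ be a subsample with $|I|\geq N/2$.
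On the grid we have $\E|\xi_I|_{\lambda,*}^2\leq C\lambda$.
Let $E$ be the event that Eq.~\eqref{eq:hessian} and $|\xi_I|_{\lambda,*}^2\leq\lambda\log^2N$ hold for all $\lambda\in\Lambda$.
It depends on $I$ only, and it has high probability by Markov's inequality.
Write
\begin{align}
    \label{eq:linearization}
    \Delta_\lambda:=f_I^\lambda-\fH=-\Hess_\lambda^{-1}\xi_I-u_\lambda+R_\lambda,\qquad u_\lambda:=\lambda\Hess_\lambda^{-1}\fH .
\end{align}
By Eq.~\eqref{eq:normal}, $R_\lambda=(\hH_I+\lambda)^{-1}(\hH_I-\Hess)\Hess_\lambda^{-1}(\xi_I+\lambda\fH)$.
On $E$, it follows that
\begin{align}
    \label{eq:remainder}
    |R_\lambda|_\lambda^2\leq C\lambda_N=o(\psi),\qquad \norm{\Delta_\lambda}\leq C\log N .
\end{align}

\emph{Step 2: a variance bound.}
Let $\mu:=\min\{\lambda,\lambda^*\}$.
We claim that on $E$,
\begin{align}
    \label{eq:variance}
    \int\Delta_\lambda^2\diff P\leq C\mu^{-1/s}\big(|\Delta_\lambda|_0^2+Y_\lambda\big),
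\end{align}
where $Y_\lambda\geq0$ depends on $I$ only and $\E Y_\lambda\leq C\psi$.
There are three cases.

Suppose that $\lambda\geq\lambda^*$.
We have $u_\lambda=\Hess^rv'$ with $\norm{v'}\leq L$.
The inequality $\mu\sigma^{2r}\leq\sigma^{1+2r}+\mu^{1+2r}$ for $\sigma\geq0$ therefore gives $|u_\lambda|_\mu^2\leq2|u_\lambda|_0^2+L^2\mu^{1+2r}$.
Moreover, $|\Delta_\lambda+u_\lambda|_\mu\leq|\xi_I|_{\mu,*}+|R_\lambda|_\lambda$.
Two applications of the triangle inequality give $|\Delta_\lambda|_\mu^2\leq C(|\Delta_\lambda|_0^2+|\xi_I|_{\mu,*}^2+\psi)$.
Now apply Eq.~\eqref{eq:weak} at $\mu$.

Suppose that $\lambda<\lambda^*$ and $s=\alpha$.
Then Eq.~\eqref{eq:weak} and Eq.~\eqref{eq:basic} give the claim with $Y_\lambda=|\xi_I|_{\lambda,*}^2+\lambda^{1+2r}$.

Suppose that $\lambda<\lambda^*$ and $s=p$.
The set $\{\beta\leq\lambda^{-1/p}\}$ contributes at most $2\lambda^{-1/p}|\Delta_\lambda|_0^2$ to the integral.
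Its complement $F$ satisfies $P(F)\leq C\lambda^{1-1/p}$.
On $E$, Eq.~\eqref{eq:linearization} and $\lambda f(x)^2\leq|f|_\lambda^2$ give
\begin{align*}
    \lambda\Delta_\lambda(x)^2\leq3\lambda\ip{\xi_I}{\Hess_\lambda^{-1}k_x}^2+C\psi .
\end{align*}
For each $x$, the first term has mean at most $6w(\lambda)/N\leq C\psi$.
So we may take for $Y_\lambda$ the integral of the right-hand side over $F$ with respect to $\lambda^{1/p-1}P$.

\emph{Step 3: validation.}
Let $I$ be a training half or the complement of a fold, and let $I':=\z\setminus I$.
Put
\begin{align*}
    D_\lambda:=\hR_{I'}(f_I^\lambda)-\hR_{I'}(\fH)-\tfrac12|\Delta_\lambda|_0^2,\qquad \nu_\lambda:=\mu^{-1/s}/N .
\end{align*}
Given $I$, the variable $D_\lambda$ is a centered mean of independent loss differences.
These equal $-\Delta_\lambda(x)$ for $y=1$ and $\Delta_\lambda(x)(\fH(x)+\Delta_\lambda(x)/2)$ for $y=-1$.
By Eq.~\eqref{eq:remainder}, Eq.~\eqref{eq:variance} and $\log^2N\leq C\mu^{-1/s}$, we get $\E[D_\lambda^2\mid I]\leq C\nu_\lambda(|\Delta_\lambda|_0^2+Y_\lambda)$ on $E$.
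So we can write $D_\lambda^2=Z_\lambda\nu_\lambda(|\Delta_\lambda|_0^2+Y_\lambda)$ with $Z_\lambda\geq0$ and $\E[Z_\lambda\mid I]\leq C$, and then
\begin{align*}
    |D_\lambda|\leq\tfrac14|\Delta_\lambda|_0^2+Z_\lambda\nu_\lambda+\sqrt{Z_\lambda\nu_\lambda Y_\lambda}.
\end{align*}
Restricted to $E$, the last two terms have mean at most $C\sqrt{\nu_\lambda\psi}$, because $\nu_\lambda\leq\psi$.
Moreover, $\sum_{\lambda\in\Lambda}\sqrt{\nu_\lambda}\leq C\sqrt\psi$.
Indeed, the terms with $\lambda<\lambda^*$ form a geometric series, and the $O(\log N)$ other terms are smaller than $\sqrt{\nu_{\lmin}}$ by a power of $N$.
Thus $\max_{\lambda\in\Lambda}(|D_\lambda|-\frac14|\Delta_\lambda|_0^2)_+=O_\Prob(\psi)$.

\emph{Step 4: conclusion.}
Let $\bar\Err(\lambda)$ be the average of $\Err(f_I^\lambda)$ over the training sets $I$ that enter the score.
By Step~3, $S(\lambda)-\hR_U(\fH)$ lies between $\frac14\bar\Err(\lambda)$ and $\frac34\bar\Err(\lambda)$, up to a term $O_\Prob(\psi)$ that does not depend on $\lambda$.
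Hence
\begin{align*}
    \bar\Err(\hat\lambda)\leq3\bar\Err(\lambda^*)+O_\Prob(\psi)=O_\Prob(\psi),
\end{align*}
where the last step uses Eq.~\eqref{eq:basic}.
This proves the claim for hold-out.
For $V$ folds, $\xi_\z$ is the average of the vectors $\xi_{\z\setminus I_v}$.
By Eq.~\eqref{eq:linearization} and Eq.~\eqref{eq:remainder}, with high probability, $f_\z^\lambda$ differs from the average of the functions $f_{\z\setminus I_v}^\lambda$ by at most $C\sqrt{\lambda_N}$ in $|\cdot|_0$, for all $\lambda\in\Lambda$.
Convexity gives $\Err(f_\z^{\hat\lambda})\leq2\bar\Err(\hat\lambda)+C\lambda_N=O_\Prob(\psi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thresholds}]
Part (a) follows from Theorem~\ref{thm:balancing}(a) and from Theorem~\ref{thm:loglog}(b) with $\omega_N=(\log\log N)^{-1/4}$, since $\gamma(r)>\frac12$.

For part (b), note that $p\geq p_{\mathrm{CV}}$ is equivalent to $\frac{\alpha}{(\alpha+1)p}-1\leq-\gamma(\frac12)$.
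So sufficiency follows from Theorem~\ref{thm:cv_upper}.
Now let $p<p_{\mathrm{CV}}$.
Choose $s\in(\max\{p,\alpha\},p_{\mathrm{CV}})$ and $a\in[\frac12,\frac\alpha{\alpha+1})$ such that $a/s-1>-\gamma(\frac12)$.
If $\lmin\leq N^{-a}$ for infinitely many $N$, then Theorem~\ref{thm:cv_lower} gives a polynomial loss along these $N$, on the pair $(P_0,Q)$.

Otherwise $\lmin>N^{-a}$ for all large $N$.
Choose $r\in(0,\frac12]$ with $a(1+4r)<\frac\alpha{\alpha+1}$, and put
\begin{align*}
    h:=\eta\sum_{j=2,4,6,\ldots}\sigma_j^{2r+1/2}e_j .
\end{align*}
By Lemma~\ref{lem:example}(b), $\norm{h}\leq\norm{\Hess^{-r}h}\leq C\eta\sum_j\sigma_j^r$.
So for small $\eta>0$, the function $h$ is admissible, and $(P_h,Q)$ satisfies Assumptions~\ref{ass:source}--\ref{ass:moment} with the same $Q_0$ as $(P_0,Q)$.
Let $j$ be the smallest even index with $\sigma_j\leq N^{-a}$.
Multiplying Eq.~\eqref{eq:test} by $\sigma_j/\lambda\leq1$ and using Lemma~\ref{lem:example}(a), we obtain, for all $\lambda\in\Lambda$,
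\begin{align*}
    \frac{3\eta}{q_0}\sigma_j^{2r+1/2}=\sigma_j\ip{e_j}{\fH}\leq|\ip{e_j}{\xi_T}|+(W_T+C)\,|f_T^\lambda-\fH|_0 .
\end{align*}
Here $\E\ip{e_j}{\xi_T}^2\leq CN^{a/s-1}\leq CN^{-\alpha/(\alpha+1)}=o(\sigma_j^{1+4r})$.
Hence $\min_{\lambda\in\Lambda}\Err(f_T^\lambda)=\Omega_\Prob(N^{-a(1+4r)})$.
This is a polynomial loss, because $a(1+4r)<\frac\alpha{\alpha+1}<\gamma(r)$.
\end{proof}

\section{Conclusion and Future Work}

For KuLSIF, source and capacity conditions give an error rate when the regularity is known, but they do not decide whether it can be reached from the data.
This is decided by the tails of the density ratio.
The balancing principle needs $\alpha$ moments, and no estimator in the RKHS can do with fewer.
Cross-validation needs $\alpha(2\alpha+1)/(\alpha+1)$ moments.

Our lower bounds use that the KuLSIF loss has no curvature on the sample from $P$.
For the logistic, exponential and square losses, the covariance of the gradient at $\fH$ is bounded by a multiple of the Hessian, so the same construction is not available.
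Two questions remain open.
We do not know whether the upper bound of Theorem~\ref{thm:cv_upper} extends to leave-one-out.
We also do not know whether the iterated logarithm can be avoided at $p=\alpha$ when $\alpha$ is unknown.

\begin{thebibliography}{99}
\small

\bibitem[Blanchard et~al.(2019)]{blanchard2019}
G.~Blanchard, P.~Math\'e, and N.~M\"ucke. Lepskii principle in supervised learning. arXiv:1905.10764, 2019.

\bibitem[Bousquet(2002)]{bousquet2002}
O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334:495--500, 2002.

\bibitem[Caponnetto and Yao(2010)]{caponnetto2010}
A.~Caponnetto and Y.~Yao. Cross-validation based adaptation for regularization operators in learning theory. \emph{Analysis and Applications}, 8:161--183, 2010.

\bibitem[Carmon and Hinder(2024)]{carmon2024}
Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. In \emph{COLT}, 2024.

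\bibitem[Cavalier and Golubev(2006)]{cavalier2006}
L.~Cavalier and Y.~Golubev. Risk hull method and regularization by projections of ill-posed inverse problems. \emph{Annals of Statistics}, 34:1653--1677, 2006.

\bibitem[Cavalier et~al.(2002)]{cavalier2002}
L.~Cavalier, G.~K. Golubev, D.~Picard, and A.~B. Tsybakov. Oracle inequalities for inverse problems. \emph{Annals of Statistics}, 30:843--874, 2002.

\bibitem[Cho and Saul(2009)]{cho2009}
Y.~Cho and L.~K. Saul. Kernel methods for deep learning. In \emph{NIPS}, 2009.

\bibitem[Gizewski et~al.(2022)]{gizewski2022}
E.~R. Gizewski et al. On a regularization of unsupervised domain adaptation in RKHS. \emph{Applied and Computational Harmonic Analysis}, 57:201--227, 2022.

\bibitem[Gruber et~al.(2024)]{gruber2024}
L.~Gruber, M.~Holzleitner, J.~Lehner, S.~Hochreiter, and W.~Zellinger. Overcoming saturation in density ratio estimation by iterated regularization. In \emph{ICML}, 2024.

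\bibitem[Gruber et~al.(2026)]{gruber2026}
L.~Gruber, M.~Holzleitner, S.~Hochreiter, and W.~Zellinger. Minimax-optimal aggregation for density ratio estimation. In \emph{ICLR}, 2026.

\bibitem[Kanamori et~al.(2012)]{kanamori2012}
T.~Kanamori, T.~Suzuki, and M.~Sugiyama. Statistical analysis of kernel-based least-squares density-ratio estimation. \emph{Machine Learning}, 86:335--367, 2012.

\bibitem[Lepskii(1991)]{lepskii1991}
O.~V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35:454--466, 1991.

\bibitem[Liu et~al.(2026)]{liu2026}
R.-R. Liu, J.~Fan, L.~Shi, and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.

\bibitem[Marteau-Ferey et~al.(2019)]{marteau2019}
U.~Marteau-Ferey, D.~Ostrovskii, F.~Bach, and A.~Rudi. Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. In \emph{COLT}, 2019.

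\bibitem[Minsker(2017)]{minsker2017}
S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statistics \& Probability Letters}, 127:111--119, 2017.

\bibitem[M\"ucke(2018)]{mucke2018}
N.~M\"ucke. Adaptivity for regularized kernel methods by Lepskii's principle. arXiv:1804.05433, 2018.

\bibitem[Spokoiny(1996)]{spokoiny1996}
V.~G. Spokoiny. Adaptive hypothesis testing using wavelets. \emph{Annals of Statistics}, 24:2477--2498, 1996.

\bibitem[Tropp(2015)]{tropp2015}
J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8:1--230, 2015.

\bibitem[Tsybakov(2000)]{tsybakov2000}
A.~B. Tsybakov. On the best rate of adaptive estimation in some inverse problems. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 330:835--840, 2000.

\bibitem[Zellinger et~al.(2023)]{zellinger2023}
W.~Zellinger, S.~Kindermann, and S.~V. Pereverzyev. Adaptive learning of density ratios in RKHS. \emph{Journal of Machine Learning Research}, 24(395):1--28, 2023.

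\end{thebibliography}

\end{document}
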